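\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title[A Short Proof of Higher-Order Variance Bounds]{A Short Proof of the Higher-Order Variance Bounds for Two-Valued First-Passage Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For i.i.d.\ edge weights supported on two positive values, Mati\'c, Radoi\v ci\'c, and Stefanica split the variance of the passage time into its lower Fourier levels and a remainder. They bounded the lower levels on the torus, and they bounded the remainder of an arbitrary function of the weights by a higher-order Talagrand inequality. We give a short, self-contained proof of both bounds, with explicit constants. The hypercontractive estimate behind them is obtained from the first derivative test at a maximizer, without induction on the number of edges. The bound on the remainder then follows from $1+x\leq e^x$, without a degree cutoff or an integral along a semigroup.
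\end{abstract}

\maketitle

\section{Introduction}

\subsection{The model}
Fix $0<a<b$ and $p\in(0,1)$, and write $v=p(1-p)$. Let $W$ be a finite set of edges. An environment is an element $\omega$ of $\Omega=\{a,b\}^W$. Its coordinates are independent, and each equals $a$ with probability $p$. A path $\gamma$ is identified with its set of edges, and its passage time is $T(\gamma,\omega)=\sum_{i\in\gamma}\omega_i$.

In the torus model of Benjamini, Kalai, and Schramm \cite{BKS}, the set $W$ has one edge from $z$ to $z+e_m$ for each $z\in\mathbb Z_n^d$ and each $m\in\{1,\dots,d\}$. (For $n\leq2$, loops and parallel edges are kept.) Let $\Gamma$ be the family of closed paths that wind once around the torus in the first coordinate direction, and let
\[
f^\tau(\omega)=\min_{\gamma\in\Gamma}T(\gamma,\omega).
\]
A minimizing path is a \emph{geodesic}. We need only two properties of $\Gamma$: it is invariant under translations, and it contains a path with $n$ edges.

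\subsection{Environment derivatives}
Let $\sigma_i^a$ and $\sigma_i^b$ be the maps on $\Omega$ that set the weight of the edge $i$ to $a$ and to $b$, respectively. Following Mati\'c, Radoi\v ci\'c, and Stefanica \cite{MRS}, for $f:\Omega\to\mathbb R$ and $S\subseteq W$ we put
\[
\partial_if=f\circ\sigma_i^b-f\circ\sigma_i^a
\qquad\text{and}\qquad
\partial_S=\prod_{i\in S}\partial_i .
\]
The factors commute, and $\partial_\emptyset$ is the identity. We write $\|f\|_r=(\E|f|^r)^{1/r}$.

\subsection{Variance decomposition and Fourier levels}
Assign to each $S\subseteq W$ the weight
\[
w_S(f)=v^{|S|}\left(\E[\partial_Sf]\right)^2 .
\]
In this notation, Parseval's identity takes the following form.

\begin{theorem}\label{thm|variance}
Every $f:\Omega\to\mathbb R$ satisfies $\operatorname{var}(f)=\sum_{S\neq\emptyset}w_S(f)$.
\end{theorem}

For each integer $k\geq1$, the variance is therefore the sum of
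\[
L_k(f)=\sum_{1\leq|S|<k}w_S(f)
\qquad\text{and}\qquad
R_k(f)=\sum_{|S|\geq k}w_S(f).
\]
The main results of \cite{MRS} are the bounds on these two parts. We prove both, and we keep the numbering of the theorems from that paper.

\subsection{The lower sum $L_k$}
The first bound concerns the torus.

\begin{theorem}\label{thm|lower}
Let $n,k\geq1$ be integers, let $\zeta\in(0,1)$, and put $\rho=\frac{1+\zeta}{(1-\zeta)v}$. In the torus model,
\begin{align}
L_k(f^\tau)\leq v\,(b-a)^2\left(\frac b{ap}\right)^{1+\zeta}\cdot\frac{\rho^{k-1}-1}{\rho-1}\cdot n^{1+\zeta-\zeta d}.
\label{eqn|lower}
\end{align}
For $k\geq2$, the geometric sum $\frac{\rho^{k-1}-1}{\rho-1}$ can be replaced by its last term $\rho^{k-2}$.
\end{theorem}

\subsection{The remainder $R_k$}
The second bound involves no geometry, so it also applies to point-to-point passage times in a box.

\begin{theorem}\label{thm|remainder}
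Let $k\geq1$ be an integer and let $C=(kv)^k\bigl(1+(\log\frac3v)^k\bigr)$. For every finite $W$ and every $f:\Omega\to\mathbb R$,
\begin{align}
R_k(f)\leq C\sum_{\substack{M\subseteq W,\ |M|=k\\ \|\partial_Mf\|_1\neq0}}
\frac{\|\partial_Mf\|_2^2}{\left(k+\log\frac{\|\partial_Mf\|_2}{\|\partial_Mf\|_1}\right)^k}.
\label{eqn|remainder}
\end{align}
\end{theorem}

The logarithm $\ell$ in the denominator is non-negative, so $(k+\ell)^k\geq1+\ell^k$. Hence \eqref{eqn|remainder} implies Theorem 3 of \cite{MRS}, which has the denominator $1+\ell^k$ and an unspecified constant.

\subsection{Method of proof and related literature}
The case $k=1$ of Theorem \ref{thm|remainder} is Talagrand's inequality \cite{Talagrand}. On the uniform cube, Tanguy \cite{Tanguy} obtained a second-order version. Przyby\l owski \cite{Przybylowski}, extending an argument of Oleszkiewicz, treated all orders for Boolean functions. For $p=\frac12$ and real-valued functions, Han and Li \cite[Theorem 1.3]{HanLi} proved \eqref{eqn|remainder} with a better constant than ours.

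These proofs, and the one in \cite{MRS}, have two stages. The first is the hypercontractive inequality of Bonami \cite{Bonami} and Beckner \cite{Beckner}, which they quote. Its usual proof consists of a two-point inequality followed by an induction on the number of coordinates, and biased coordinates require further work; see \cite[Chapters 9 and 10]{ODonnell}. The second stage extracts the logarithm. In \cite{MRS}, the spectrum of each $\partial_Mf$ is cut at a degree that depends on $M$, and large and small ratios of norms are handled separately. The papers \cite{HanLi,Przybylowski,Tanguy} instead integrate along the noise semigroup and use a continuum of exponents.

We simplify both stages. For the first, we show that a maximizer $g$ in the hypercontractive inequality solves $Kg=\lambda g^s$, where $K$ is the noise operator. Applying $K$ shrinks the largest relative jump of $g$ more than taking the power $s$ does, so $g$ has no jumps. The argument is the same for all $p$, and it gives exactly the number $\rho$ in \eqref{eqn|lower}. For the second stage, we use the single exponent $\frac43$ and sum one numerical inequality, \eqref{eqn|scalar}, which holds at all degrees at once.

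The resulting hypercontractive estimate, Proposition \ref{prop|hyper}, is known, and its constant is not optimal. Its restriction to one level is \cite[Proposition 2.2]{Talagrand}, the result quoted in \cite{MRS}. The idea of combining the equation of an optimizer with a Lipschitz estimate for its logarithm is borrowed from the work of Caputo, M\"unch, and Salez \cite{CMS} on entropy contraction, which builds on \cite{Munch}. Gautier, Hein, and Tudisco \cite{GHT} use a related contraction argument, in Hilbert's projective metric, for matrix norms and log-Sobolev constants. Proposition \ref{prop|influence} is the geodesic count of \cite{BKS,MRS}, Proposition \ref{prop|expansion} is standard \cite{ODonnell}, and the double counting \eqref{eqn|double} appears in \cite{MRS,Przybylowski}. Our contribution is the adaptation of the optimizer argument to Proposition \ref{prop|hyper} and the deduction of Theorem \ref{thm|remainder} through \eqref{eqn|scalar}.

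None of the cited results is assumed below. The only outside tools are Lagrange multipliers and H\"older's inequality.

\section{Influential edges}
Let $A_i=\{\partial_if^\tau\neq0\}$ be the event that the edge $i$ is influential. The next proposition contains all the percolation that we need.

\begin{proposition}\label{prop|influence}
In the torus model, $0\leq\partial_if^\tau\leq b-a$ for every edge $i$, and
\begin{align}
\sum_{i\in W}\PP(A_i)\leq\frac{bn}{ap},
\qquad
\max_{i\in W}\PP(A_i)\leq\frac{bn}{ap}\cdot n^{-d}.
\label{eqn|influence}
\end{align}
\end{proposition}

\begin{proof}
Raising $\omega_i$ from $a$ to $b$ adds $0$ or $b-a$ to the passage time of each path, which gives the first claim.

Choose a geodesic $\gamma(\omega)$ for each $\omega$. It has at most $bn/a$ edges, because $f^\tau\leq bn$. If $\omega_i=a$ and $i\notin\gamma(\omega)$, then raising $\omega_i$ does not change the passage time of $\gamma(\omega)$, and so $\partial_if^\tau(\omega)=0$. Since $A_i$ does not depend on $\omega_i$,
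\[
p\,\PP(A_i)=\PP\left(A_i\cap\{\omega_i=a\}\right)\leq\PP(i\in\gamma).
\]
Summing over $i$ proves the first bound in \eqref{eqn|influence}. The second follows from it, because the $n^d$ translates of an edge are equally likely to be influential.
\end{proof}

\section{Variance decomposition}

\subsection{Expansion in environment derivatives}
Let $\E_ig=p\,g\circ\sigma_i^a+(1-p)\,g\circ\sigma_i^b$ be the average of $g$ over the edge $i$, and let $x_i=\mathbf 1_{\{\omega_i=b\}}-(1-p)$. The variables $x_i$ are independent, with mean $0$ and variance $v$. Checking the two values of $\omega_i$ shows that $g=\E_ig+x_i\partial_ig$. For $t\in[0,1]$, define
\begin{align}
K_ig=tg+(1-t)\E_ig=\E_ig+t\,x_i\partial_ig
\qquad\text{and}\qquad
K=\prod_{i\in W}K_i .
\label{eqn|K}
\end{align}
Operators that belong to different edges commute, and each $K_i$ preserves pointwise inequalities.

\begin{proposition}\label{prop|expansion}
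For all $g,h:\Omega\to\mathbb R$ and $t\in[0,1]$,
\begin{align}
\E[h\,Kg]=\sum_{S\subseteq W}(tv)^{|S|}\,\E[\partial_Sg]\,\E[\partial_Sh].
\label{eqn|expansion}
\end{align}
\end{proposition}

\begin{proof}
Write $x_S=\prod_{i\in S}x_i$. The function $\partial_Sg$ does not depend on the edges of $S$, so its average over the other edges is $\E[\partial_Sg]$. Expanding the product in \eqref{eqn|K} therefore gives $Kg=\sum_St^{|S|}\E[\partial_Sg]\,x_S$. For $t=1$ the operator $K$ is the identity, hence $h=\sum_S\E[\partial_Sh]\,x_S$. It remains to multiply the two sums and use $\E[x_Sx_Q]=v^{|S|}\mathbf 1_{\{S=Q\}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm|variance}]
With $t=1$ and $h=g$, the identity \eqref{eqn|expansion} reads
\begin{align}
\sum_{S\subseteq W}w_S(g)=\|g\|_2^2 .
\label{eqn|parseval}
\end{align}
Take $g=f$ and subtract $w_\emptyset(f)=(\E f)^2$.
\end{proof}

\subsection{The Beckner--Bonami inequality from a maximizer}

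\begin{proposition}\label{prop|hyper}
For every $s\in(0,1)$ and every $g:\Omega\to\mathbb R$,
\begin{align}
\sum_{S\subseteq W}(sv)^{|S|}w_S(g)\leq\|g\|_{1+s}^2 .
\label{eqn|hyper}
\end{align}
\end{proposition}

\begin{proof}
Take $t=sv$ in \eqref{eqn|K}. By \eqref{eqn|expansion}, the operator $K$ is symmetric and the left side of \eqref{eqn|hyper} equals $\E[g\,Kg]$. Let $g$ maximize this quantity on the compact set $\{g\in\mathbb R^\Omega:\E|g|^{1+s}=1\}$. Passing to $|g|$ does not decrease it, so we may assume $g\geq0$. We will show that $g$ is constant. The maximum is then $1$, and \eqref{eqn|hyper} follows by homogeneity.

The function $g\mapsto\E|g|^{1+s}$ is continuously differentiable on all of $\mathbb R^\Omega$, and its gradient vanishes only at $0$. The Lagrange multiplier rule provides a number $\lambda$ such that
\begin{align}
Kg=\lambda g^s .
\label{eqn|lagrange}
\end{align}
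Since $Kg\geq(1-t)^{|W|}\E g>0$, we have $\lambda>0$ and $g>0$ everywhere.

Fix an edge $i$, let $\sigma_i$ be the map that switches its weight, and set
\[
\kappa=\min_{\omega\in\Omega}\frac{g(\sigma_i\omega)}{g(\omega)} .
\]
The ratios at $\omega$ and $\sigma_i\omega$ are reciprocal, so $0<\kappa\leq1$, and $\kappa=1$ only if $g$ does not depend on $\omega_i$. Let $u=\bigl(\prod_{j\neq i}K_j\bigr)g$. Applying the operators $K_j$, $j\neq i$, to the inequality $g\circ\sigma_i\geq\kappa g$ gives $u\circ\sigma_i\geq\kappa u$. Moreover, $u>0$ and both $p$ and $1-p$ exceed $v$, so $Kg=tu+(1-t)\E_iu\geq vu$. As $\E_iu$ does not depend on $\omega_i$, we obtain
\[
Kg-(Kg)\circ\sigma_i=t\,(u-u\circ\sigma_i)\leq sv(1-\kappa)\,u\leq s(1-\kappa)\,Kg .
\]
At an environment where the minimum $\kappa$ is attained, \eqref{eqn|lagrange} shows that the left side equals $(1-\kappa^s)Kg$. Therefore
\[
\kappa^s\geq1+s(\kappa-1).
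\]
The strictly concave function $\kappa\mapsto\kappa^s$ lies strictly below its tangent line at $1$, except at the point of contact. Thus $\kappa=1$. This holds for every edge, so $g$ is constant.
\end{proof}

\subsection{Proof of the bound on $R_k$}
Both remaining proofs use the identity
\begin{align}
w_{M\cup Q}(f)=v^{|M|}\,w_Q(\partial_Mf)\qquad\text{for disjoint $M$ and $Q$,}
\label{eqn|shift}
\end{align}
which is immediate from the definition of the weights.

\begin{proof}[Proof of Theorem \ref{thm|remainder}]
A set $S$ has $\binom{|S|}k$ subsets of size $k$. Hence \eqref{eqn|shift} gives
\begin{align}
R_k(f)=v^k\sum_{|M|=k}\ \sum_{Q\subseteq W\setminus M}\binom{|Q|+k}{k}^{-1}w_Q(\partial_Mf).
\label{eqn|double}
\end{align}
Sets $M$ with $\partial_Mf\equiv0$ contribute nothing. Fix any other $M$, and put
\[
g=\partial_Mf,\qquad \ell=\log\frac{\|g\|_2}{\|g\|_1}\geq0,\qquad \beta=\log\frac3v>0 .
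\]
Proposition \ref{prop|hyper} with $s=\frac13$, followed by H\"older's inequality, yields
\begin{align}
\sum_{Q\subseteq W}e^{\ell-\beta|Q|}\,w_Q(g)\leq e^\ell\|g\|_{4/3}^2\leq e^\ell\|g\|_1\|g\|_2=\|g\|_2^2 .
\label{eqn|tilted}
\end{align}

For an integer $j\geq0$, let $y=e^{(\ell-\beta j)/k}$. From $1+x\leq e^x$ we get
\[
k+\ell\leq j\beta+ky\leq(j+k)\max\{\beta,y\}.
\]
Raise this to the power $k$ and use $\binom{j+k}k=\prod_{m=1}^k\left(1+\frac jm\right)\geq\left(\frac{j+k}k\right)^k$. The result is
\begin{align}
\binom{j+k}k^{-1}\leq\frac{k^k}{(k+\ell)^k}\left(\beta^k+e^{\ell-\beta j}\right).
\label{eqn|scalar}
\end{align}
Now take $j=|Q|$, multiply by $w_Q(g)$, and sum over $Q$. By \eqref{eqn|parseval} and \eqref{eqn|tilted}, the inner sum in \eqref{eqn|double} is at most $k^k(\beta^k+1)\|g\|_2^2/(k+\ell)^k$. This proves \eqref{eqn|remainder}.
\end{proof}

\subsection{Proof of the bound on $L_k$}

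\begin{proof}[Proof of Theorem \ref{thm|lower}]
For $k=1$ both sides of \eqref{eqn|lower} are $0$. Let $k\geq2$ and $s=\frac{1-\zeta}{1+\zeta}$, so that $sv=\rho^{-1}<1$ and $\frac2{1+s}=1+\zeta$. Each set counted in $L_k$ has the form $\{i\}\cup Q$ with $i\notin Q$ and $|Q|\leq k-2$. By \eqref{eqn|shift} and Proposition \ref{prop|hyper},
\[
L_k(f^\tau)\leq v\sum_{i\in W}\ \sum_{|Q|\leq k-2}w_Q(\partial_if^\tau)
\leq v\rho^{k-2}\sum_{i\in W}\|\partial_if^\tau\|_{1+s}^2 .
\]
Proposition \ref{prop|influence} bounds the last sum:
\[
\sum_{i\in W}\|\partial_if^\tau\|_{1+s}^2
\leq(b-a)^2\sum_{i\in W}\PP(A_i)^{1+\zeta}
\leq(b-a)^2\left(\frac{bn}{ap}\right)^{1+\zeta}n^{-\zeta d}.
\]
This proves \eqref{eqn|lower} with $\rho^{k-2}$ in place of $1+\rho+\dots+\rho^{k-2}$, and hence both assertions of the theorem.
\end{proof}

\end{document}
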